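Claude

*Autonomous unpublished manuscript*

BRIEF COMMUNICATION

# Convergence of the fully complex backpropagation algorithm from Cauchy's inequality

**Abstract** This note gives a short proof of the theorem of Zhang, Liu, Xu and Zhang on the fully complex backpropagation algorithm (FCBPA). The theorem says that the error decreases, that its gradient tends to zero, and that the weights converge if the stationary points are finite in number. Along a gradient step the error is a bounded power series in one variable, and a single use of Cauchy's inequality gives the required decrease. No Lipschitz estimate, Hessian bound or mean value theorem is needed. Every learning rate below $\rho^2/M$ is admissible, where $M$ bounds the error within distance $\rho$ of the weights.

**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Cauchy's inequality · Convergence

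## Introduction

A fully complex neural network has holomorphic activation functions, and FCBPA trains it by gradient descent on the squared error. Zhang et al. (2014) established the weak and strong convergence of this method. Most of their proof is a layer-by-layer Lipschitz estimate for the gradient, built on the complex mean value theorem of McLeod (1965). Xu et al. (2015) analysed an augmented algorithm with a unified mean value theorem and removed the symmetry condition on the activations. Xu et al. (2017) obtained further results for Wirtinger-gradient methods. Alpay and Battaglia (2026) treat complex stochastic gradient descent without analyticity, taking a quadratic upper bound on the loss as a hypothesis.

The shortest earlier route that we know is to separate real and imaginary parts and apply the textbook theory of gradient descent (Bertsekas 1999). After a compact neighbourhood of the weights has been fixed, that route has three steps. A bound on the gradient keeps each update inside the neighbourhood. A bound on the Hessian gives a Lipschitz constant. Integration along the update then gives the descent lemma. The present proof has the following features.

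- One inequality, $|a_j|\le M$ for the coefficients of a scalar power series, replaces all three steps. The case $j=1$ keeps the update inside the neighbourhood, and the cases $j\ge2$ give the decrease.
- The only function that has to be bounded is the error itself. No derivative of an activation function is estimated.
- Apart from elementary calculus and compactness, Cauchy's inequality is the only result quoted.

Several ingredients are borrowed. Treating a variable and its conjugate as independent is the basis of Wirtinger calculus (Brandwood 1983). Comparing the linear term of a bounded power series with a geometric tail is familiar from proofs of Bloch's theorem (Conway 1978, Chap. XII). Sao (2026) relates safe step sizes for the cross-entropy loss to the radius of convergence along the update. The passage from sufficient decrease to convergence is standard, and its last part is an argument of Ostrowski's type (see Ortega and Rheinboldt 1970, Sect. 14.1), which we write out. What we have not seen before is the descent estimate of Lemma 1 and its use for this theorem.

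The next section fixes the notation. The theorem is stated in "Main results" and proved in "Proofs". The "Example" section tests the limits of the statement, and "Conclusion" closes the note.

## Network structure and FCBPA in Wirtinger form

The network has $p$ inputs, $q$ hidden nodes and one output. Its weight vector $\mathbf w\in\mathbb C^{q+pq}$ consists of the output weights $\mathbf w_0=(w_{01},\dots,w_{0q})^T$ and the hidden weights $\mathbf w_1,\dots,\mathbf w_q\in\mathbb C^p$. Norms are Euclidean, and $^H$ denotes the conjugate transpose. For activations $f,g$ and samples $(\mathbf z^k,d_k)\in\mathbb C^p\times\mathbb C$, $1\le k\le K$, put

$$u_k(\mathbf w)=\sum_{l=1}^q w_{0l}\,f(\mathbf w_l^T\mathbf z^k),\qquad e_k(\mathbf w)=g(u_k(\mathbf w))-d_k. \tag{1}$$

The error function is

$$E(\mathbf w)=\sum_{k=1}^K|e_k(\mathbf w)|^2. \tag{2}$$

Let $f$ and $g$ be holomorphic in $|z|<R$, where $0<R\le\infty$. Denote by $U$ the set of weights for which all the numbers $\mathbf w_l^T\mathbf z^k$ $(l\ge1)$ and $u_k(\mathbf w)$ lie in this disc. The set $U$ is open, though not necessarily convex, and each $e_k$ is holomorphic on $U$ by composition.

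Write $\nabla e_k$ for the vector of complex partial derivatives of $e_k$. The Wirtinger gradient of $E$ is the continuous map

$$G=\nabla_{\overline{\mathbf w}}E=\sum_{k=1}^K e_k\,\overline{\nabla e_k}. \tag{3}$$

For a real variable $t$, the product rule gives

$$\frac{d}{dt}E(\mathbf w+t\mathbf h)\Big|_{t=0}=2\operatorname{Re}\big(G(\mathbf w)^H\mathbf h\big). \tag{4}$$

FCBPA with learning rate $\eta>0$ is the iteration

$$\mathbf w^{n+1}=\mathbf w^n-\eta\,G(\mathbf w^n),\qquad n=0,1,\dots \tag{5}$$

## Main results

We work under the following assumptions.

**(A1)** $\|\mathbf w_l^n\|\le c_1$ for $0\le l\le q$ and all $n$.

**(A2)** The functions $f,g$ are holomorphic in $|z|<R$, and there are $c_2,c_3<R$ with $|(\mathbf w_l^n)^T\mathbf z^k|\le c_2$ and $|u_k(\mathbf w^n)|\le c_3$ for all $n$, $k$ and $l\ge1$.

**(A3)** The set $\Phi=\{\mathbf w\in U:G(\mathbf w)=0\}$ is finite.

*Remark 1* These are the assumptions of Zhang et al. (2014), except that the Taylor coefficients of $f$ and $g$ need not be real. When they are real, (3) coincides with the gradient formulas of that paper.

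All the iterates lie in the set

$$S=\big\{\mathbf w:\ \|\mathbf w_l\|\le c_1\ (l\ge0),\ \ |\mathbf w_l^T\mathbf z^k|\le c_2\ (l\ge1),\ \ |u_k(\mathbf w)|\le c_3,\ \text{ for all }k\big\}\subset U. \tag{6}$$

The first two conditions define a compact set on which the $u_k$ are continuous, so $S$ is compact. Choose $\rho>0$ such that the closed $\rho$-neighbourhood of $S$ lies in $U$. Let $M>0$ bound $E$ on this compact neighbourhood, and put

$$L=M/\rho^2. \tag{7}$$

Thus $L$ depends only on the activations, the samples and the constants in (A1) and (A2). It has no further dependence on $\eta$ or $\mathbf w^0$. For entire activations any $\rho$ will do.

**Theorem 1** *Let $\{\mathbf w^n\}$ be generated by (5) from an arbitrary $\mathbf w^0$. Assume (A1), (A2) and $0<\eta<1/L$. Then:*

*(a) The error is monotone:*
$$E(\mathbf w^{n+1})\le E(\mathbf w^n),\qquad n=0,1,\dots \tag{8}$$

*(b) For some $E^\star\ge0$,*
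$$\lim_{n\to\infty}E(\mathbf w^n)=E^\star. \tag{9}$$

*(c) Weak convergence holds:*
$$\lim_{n\to\infty}\|\nabla_{\overline{\mathbf w}}E(\mathbf w^n)\|=0. \tag{10}$$

*(d) If (A3) is also satisfied, strong convergence holds: for some $\mathbf w^\star\in\Phi$,*
$$\lim_{n\to\infty}\mathbf w^n=\mathbf w^\star. \tag{11}$$

*Remark 2* The original statement has two slips, and the "Example" section shows that both must be corrected. It prints $E^\star>0$ for $E^\star\ge0$. It also prints the reciprocal of the threshold $2/((L_1+L_2)\theta)$ obtained in its proof. That threshold involves Lipschitz constants $L_1,L_2$ and a mean value parameter $\theta$ whose values are left unspecified, and $\rho^2/M$ takes its place here. Remark 3 shows that the original range of rates is covered as well.

## Proofs

We use Cauchy's inequality in the following form: if $\varphi(t)=\sum_{j\ge0}a_jt^j$ is holomorphic with $|\varphi|\le M$ in $|t|<1$, then $|a_j|\le M$ for all $j$.

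**Lemma 1** *Let $e_1,\dots,e_K$ be holomorphic in the open ball of radius $\rho$ about $\mathbf w$, and let $E=\sum_k|e_k|^2\le M$ there. Put $G=G(\mathbf w)$ and $L=M/\rho^2$. For $0<\eta<1/L$, the point $\mathbf w-\eta G$ lies in the ball and*

$$E(\mathbf w-\eta G)\le E(\mathbf w)-2\eta(1-L\eta)\|G\|^2. \tag{12}$$

*Proof* We may assume $G\ne0$. Put $\mathbf h=-\rho G/\|G\|$ and

$$\varphi(t)=\sum_{k=1}^K e_k(\mathbf w+t\mathbf h)\,\overline{e_k(\mathbf w+\bar t\,\mathbf h)}=\sum_{j\ge0}a_jt^j,\qquad |t|<1. \tag{13}$$

This function is holomorphic, since in each product the second factor is the first with its Taylor coefficients conjugated. By the Cauchy–Schwarz inequality $|\varphi|\le M$, so $|a_j|\le M$ for all $j$.

For real $t$ we have $\varphi(t)=E(\mathbf w+t\mathbf h)$. Hence $a_0=E(\mathbf w)$, and $a_1=-2\rho\|G\|$ by (4). The point $\mathbf w-\eta G$ equals $\mathbf w+x\mathbf h$, where

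$$x=\frac{\eta\|G\|}{\rho}=\frac{\eta|a_1|}{2\rho^2}\le\frac{\eta L}{2}<\frac12 .$$

It therefore lies in the ball, and

$$E(\mathbf w-\eta G)=\varphi(x)\le a_0+a_1x+M(x^2+x^3+\cdots)\le a_0+a_1x+2Mx^2 .$$

Since $a_1x=-2\eta\|G\|^2$ and $Mx^2=L\eta^2\|G\|^2$, this is (12). □

*Proof of (8)–(10)* Lemma 1 applies at every $\mathbf w^n\in S$. With $\beta=2\eta(1-L\eta)>0$, it gives

$$\beta\,\|G(\mathbf w^n)\|^2\le E(\mathbf w^n)-E(\mathbf w^{n+1}). \tag{14}$$

The nonnegative sequence $E(\mathbf w^n)$ is thus nonincreasing, and so it converges. The right side of (14) then tends to zero, which forces $G(\mathbf w^n)\to0$. □

*Proof of (11)* The iterates lie in the compact set $S$, and by (10) all their cluster points belong to $\Phi$. Hence $\Phi$ is nonempty and $\operatorname{dist}(\mathbf w^n,\Phi)\to0$. Let $\mathbf v^n$ be a point of $\Phi$ nearest to $\mathbf w^n$. Then

$$\|\mathbf v^{n+1}-\mathbf v^n\|\le\operatorname{dist}(\mathbf w^{n+1},\Phi)+\eta\|G(\mathbf w^n)\|+\operatorname{dist}(\mathbf w^n,\Phi)\to0 .$$

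As $\Phi$ is finite, $\mathbf v^n$ is eventually equal to a single point $\mathbf w^\star$, and $\mathbf w^n\to\mathbf w^\star$. □

This completes the proof of Theorem 1. The two remarks below concern only the size of the threshold.

*Remark 3* The proofs of (8)–(11) use the restriction on $\eta$ only through (14). They therefore also cover $\eta<2/((L_1+L_2)\theta)$ for any numbers $L_1,L_2,\theta$ that play the roles assigned to them by Zhang et al. (2014). Those roles are the following. For each $n$, the real mean value formula for $E$ holds at $\boldsymbol\xi^n=\mathbf w^n-\theta_n\eta G(\mathbf w^n)$ with $0\le\theta_n\le\theta$, and $\|G(\boldsymbol\xi^n)-G(\mathbf w^n)\|\le L_i\|\boldsymbol\xi^n-\mathbf w^n\|$ for $i=1,2$. (Both constants apply to $G$ because $\nabla_{\mathbf w}E=\overline G$.) For such numbers,

$$E(\mathbf w^n)-E(\mathbf w^{n+1})=2\eta\operatorname{Re}\big(G(\boldsymbol\xi^n)^HG(\mathbf w^n)\big)\ge\big(2\eta-(L_1+L_2)\theta\eta^2\big)\|G(\mathbf w^n)\|^2,$$

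which is (14) with a positive $\beta$. The long part of the original proof is the construction of these numbers, and Lemma 1 makes it unnecessary.

*Remark 4* Lemma 1 and Theorem 1 remain true with $L=M/(2\rho^2)$. With this value, $Mx=L\eta|a_1|<|a_1|\le M$, so $x<1$. Parseval's identity gives $\sum_j|a_j|^2\le M^2$ (Gutzmer's inequality), and hence $\sum_{j\ge2}|a_j|^2\le M^2(1-x^2)$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{j\ge2}a_jx^j\Big|\le M\sqrt{1-x^2}\cdot\frac{x^2}{\sqrt{1-x^2}}=Mx^2=2L\eta^2\|G\|^2,$$

and (12) follows as before.

## Example

Take $p=q=K=1$, $\mathbf z^1=1$, $d_1=0$, $f\equiv1$, $g(z)=2z$ and $\mathbf w^0=(1,0)^T$. Then

$$E(\mathbf w)=4|w_{01}|^2,\qquad \mathbf w^n=\big((1-4\eta)^n,\,0\big)^T .$$

For $0<\eta\le\frac12$, Assumptions (A1) and (A2) hold with $c_1=c_2=c_3=1$ and any $R>1$. If $\eta<\frac12$, the error tends to zero, so $E^\star>0$ cannot be asserted in (9). If $\eta=\frac12$, then $\|G(\mathbf w^n)\|=4$ for all $n$, and (10) fails.

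Here $L_1=L_2=4$ and $\theta=\frac12$, so $2/((L_1+L_2)\theta)=\frac12$. The reciprocal of this number would admit the failing rate, which confirms the second correction in Remark 2.

Finally, we may take any $\rho>0$ and $M=4(1+\rho)^2$. The threshold $2\rho^2/M$ of Remark 4 tends to $\frac12$ as $\rho\to\infty$. Its factor 2 therefore cannot be replaced by a larger absolute constant.

## Conclusion

Monotonicity, weak convergence and strong convergence of FCBPA follow from Cauchy's inequality for the single function (13). The network enters only through the holomorphy of the residuals near a compact set containing the iterates. The same proof therefore applies, under that condition, to networks with biases, several outputs or any number of layers.
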